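\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf A Converse to Huygens' Center of Oscillation:\\ Geometric Flat Outputs of Thrust-Vectored Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
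Welde, Kvalheim, and Kumar construct a \emph{geometric flat output} of a mechanical system from a section of its principal bundle that is orthogonal to a computable distribution $\Delta$. In each of their worked examples, the output is a center of mass or a center of oscillation, possibly with some angles. We ask whether this is forced. We study \emph{thrust-vectored} systems, for which $\Delta$ has rank $u+1$ and the thrust axis can be steered in every direction, and we assume that the degree of underactuation $u$ is at least two. For $u\geq3$, the local existence of an orthogonal section that steers the thrust is decided by linear algebra. For $u=2$ there is one further scalar condition. When such a section exists, the system determines a \emph{virtual particle} with its own inertia, and near each point of an open dense set it has one of three types. In the first, the particle is pushed directly. In the second, provided its inertia is nondegenerate, it is attached by one holonomic constraint to a fully actuated mechanism, as in Huygens' construction. The third, \emph{chiral}, type exists only for $u=2$, and we list its members explicitly when the symmetry group is $\R^3$. For a thrust-vectored mechanism in empty three-dimensional space with a closed two-dimensional shape space, a flat point that moves relative to the center of mass can be arranged exactly when the shape space is a sphere of positive curvature.
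\end{abstract}

\section{Introduction}

The flat outputs of mechanical systems tend to have a simple physical meaning. The quadrotor is flat with respect to its center of mass and a yaw angle \cite{Mellinger}. The planar rocket is flat with respect to its Huygens \emph{center of oscillation} \cite{Martin}, and the reason is classical. The rocket has the same kinetic energy as two point masses joined by a rod, one of them placed where the force acts, so the other can be pushed only along the rod. Murray, Rathinam, and Sluis \cite{Murray} observed that flat outputs often consist of points and angles.

General results on this subject test whether a given system is flat. Rathinam and Murray \cite{Rathinam} characterized configuration flatness with one unactuated degree of freedom, and the feedback linearization of that class is developed in \cite{Hartl}. Sato and Iwai \cite{Sato} allow more underactuation but start from a candidate output. Welde, Kvalheim, and Kumar \cite{WKK} use symmetry to construct a flat output from a section orthogonal to the \emph{underactuation distribution} $\Delta$. With two or more unactuated degrees of freedom, finding the section means solving partial differential equations, which has been approached numerically \cite{WK}. These results do not describe the systems that pass the test. We therefore ask:
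\begin{quote}\centering\itshape
Must a system with an orthogonal section contain a hidden point mass,\\ as the quadrotor and the rocket do?
\end{quote}

We answer this for \emph{thrust-vectored} systems (Definition \ref{def:tv}) with $u\geq2$ unactuated degrees of freedom, and for sections that steer the thrust axis. All the worked examples of \cite{WKK} are thrust-vectored, and its quadrotor and spatial aerial manipulator have $u=2$. The answer has three parts.
\begin{enumerate}[I.]
\item The equations for a local section have no integrability condition when $u\geq3$, and one when $u=2$. All the resulting outputs share the same ``point'' (Theorem \ref{thm:exist}).
\item That point has an inverse inertia tensor of its own, independent of the rest of the configuration (Proposition \ref{prop:virtual}). This is false for $u=1$.
\item Locally on an open dense set, the point is coupled to the rest of the system in one of the three ways in Table \ref{table} (Theorem \ref{thm:main}). Two generalize the quadrotor and the rocket. The third appears to be new, and Theorem \ref{thm:chiral} lists its members with symmetry group $\R^3$.
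\end{enumerate}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.3}
\caption{The three local types. The scalar invariant $c$ is defined in Proposition \ref{prop:virtual}.}\label{table}
\begin{tabular}{|c|c|c|c|c|}\hline
\textbf{Type}&\textbf{Invariant}&\textbf{Unactuated subbundle $U$}&\textbf{Occurs for}&\textbf{Example}\\\hline
Direct&$c=0$&lies in the integrable distribution $\Delta$&$u\geq2$&Quadrotor\\\hline
Huygens&$c\neq0$&integrable&$u\geq2$&Slender rocket\\\hline
Chiral&$c\neq0$&brackets give ranks $2,3,5$&$u=2$&Helicoid\\\hline
\end{tabular}
\end{table}

Two steps have precedents in submanifold geometry. Theorem \ref{thm:exist} uses a rank argument of the kind by which Allendoerfer \cite{Allendoerfer} deduced some of the equations of an isometric immersion from the others. Proposition \ref{prop:virtual} is an analogue, for submersions with possibly curved target, of the Cartan--Norden theorem on affine immersions \cite{NP}. That theorem is also the closest precedent for Corollary \ref{cor:convex}. Neither result is used in the proofs.

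\section{Unconstrained Mechanical Systems}

All objects are smooth, and repeated indices are summed. A \emph{system} consists of a manifold $Q$, a kinetic energy metric $g=\ip{\cdot}{\cdot}$ with Levi-Civita connection $\nabla$, a potential $P$, and a control codistribution $F\subseteq T^*Q$ of constant rank. The \emph{unactuated subbundle} $U\subseteq TQ$ is the annihilator of $F$, and $u=\rank U$. A curve is dynamically feasible exactly when
\begin{equation}\label{eq:dyn}
\ip{X}{\nabla_{\dot q}\dot q}+dP(X)=0\quad\text{for all }X\in U.
\end{equation}
Following \cite{Rathinam,WKK}, the \emph{underactuation distribution} is
\[
\Delta=\spn\{X,\ \nabla_WX: X\in\Gamma(U),\ W\in\Gamma(TQ)\}.
\]
We write $D=\Delta^\perp$.

A system has \emph{(broken) symmetry} if a Lie group $G$ acts freely and properly on $Q$, preserving $g$ and $F$. The shape space is $S=Q/G$, and $VQ$ is the vertical subbundle. Whenever a symmetry group is specified, we assume $\dim G=\rank F$, so that $\dim S=u$. A local section $\sigma$ determines an equivariant $G$-valued map $\varphi$ that equals the identity element on the image of $\sigma$.

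\begin{fact}[{\cite[Theorem 2 and its proof]{WKK}}]\label{fact}
If the image of $\sigma$ is orthogonal to $\Delta$, then $\ker d\varphi\subseteq D$, and \eqref{eq:dyn} takes the form $E_i(s;\varphi,\dot\varphi,\ddot\varphi)=0$, with $s\in S$ and $i=1,\dots,u$. If also $\partial E/\partial s$ is invertible at generic solutions, then $\varphi$ is a flat output, called a \emph{geometric flat output}.
\end{fact}

\subsection{Thrust-Vectored Systems}

If $\Delta=U$, then $U$ is parallel and the metric is locally a product. We study the next case.

\begin{definition}\label{def:tv}
Suppose $\rank\Delta=u+1$. Let $N$ be a local unit vector field in $\Delta$ orthogonal to $U$, and let $\theta=N^\flat$. For $X\in U$, define
\[
\beta_X(Z)=\ip{\nabla_ZN}{X},\qquad Z\in D,
\]
and extend $\beta_X$ by zero on $\Delta$. The system is \emph{thrust-vectored} if $X\mapsto\beta_X$ is injective at every point. A section is \emph{steering} if its image is orthogonal to $\Delta$ and this map remains injective when $Z$ is restricted to be tangent to the image.
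\end{definition}

Thus $N$ is the thrust direction, and motions along $D$ can tilt it toward any unactuated direction. We will use two criteria for orthogonality. Given a map $y:Q\to Y$, we write $y^a$ for its components in a chart and $\alpha\cdot v=\alpha_av^a$.

\begin{proposition}\label{prop:hess}
Let $y:Q\to Y$ be a submersion. Then $\ker dy\perp\Delta$ if and only if every $X\in\Gamma(U)$ satisfies
\begin{equation}\label{eq:hess}
X^\flat=\alpha_a\,dy^a,\qquad \alpha_a\Hess y^a(Z,\cdot)=0\quad\text{for all }Z\in\ker dy,
\end{equation}
for some functions $\alpha_a$. In that case $(\nabla_ZX)^\flat=(Z\alpha_a)\,dy^a$.

Suppose in addition that $\dim Y=u+1$. Let $N$ be a unit vector field orthogonal to $U\oplus\ker dy$, and put $n=dy(N)$. Then the covectors $\alpha$ fill the hyperplane $\ann n$, and
\begin{equation}\label{eq:beta}
\ip{\nabla_ZN}{X}=\alpha\cdot Zn .
\end{equation}
The system is thrust-vectored exactly when the \emph{thrust axis} $\R n$ defines a submersion from each fiber of $y$ to the projective space of $T_yY$.
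\end{proposition}

\begin{proof}
The first equation in \eqref{eq:hess} says $X\perp\ker dy$. Given that equation,
\[
(\nabla_WX)^\flat=(W\alpha_a)\,dy^a+\alpha_a\Hess y^a(W,\cdot).
\]
Evaluating on $Z$ and using the symmetry of the Hessian proves the criterion. Taking $W=Z$ gives the formula for $\nabla_ZX$. Since $\alpha\cdot n=0$, we have $\ip{\nabla_ZN}{X}=-\ip{N}{\nabla_ZX}=-(Z\alpha)\cdot n=\alpha\cdot Zn$. The last claim follows from \eqref{eq:beta} and the inclusions $U\subseteq\Delta\subseteq U\oplus\R N$.
\end{proof}

\begin{proposition}\label{prop:split}
Let $y:Q\to Y$ be a submersion. Suppose $g=y^*g_0+g_1$, where $g_0$ is a pseudo-Riemannian metric with connection $\nabla^0$ and $g_1(X,\cdot)=0$ for all $X\in U$. Then for $X\in\Gamma(U)$ and any curve,
\begin{equation}\label{eq:particle}
\ip{X}{\nabla_{\dot q}\dot q}=g_0\big(dy(X),\nabla^0_{\dot y}\dot y\big)-\tfrac12(\Lie_Xg_1)(\dot q,\dot q).
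\end{equation}
Moreover, $\ker dy\perp\Delta$ if and only if $(\Lie_Xg_1)(Z,\cdot)=0$ for all $X\in\Gamma(U)$ and $Z\in\ker dy$.
\end{proposition}

\begin{proof}
For any symmetric tensor $k$, the Euler--Lagrange covector of $\frac12k(\dot q,\dot q)$ takes the value $\frac{d}{dt}k(X,\dot q)-\frac12(\Lie_Xk)(\dot q,\dot q)$ on $X$. This covector is linear in $k$ and commutes with pullback, which proves \eqref{eq:particle}.

We have $X^\flat=\alpha_a\,dy^a$ with $\alpha=g_0(dy(X),\cdot)$. The left side of \eqref{eq:particle} therefore equals $\alpha_a(\ddot y^a-\Hess y^a(\dot q,\dot q))$. At the origin of normal coordinates for $g_0$, comparison gives
\begin{equation}\label{eq:hesslie}
\alpha_a\Hess y^a=\tfrac12\Lie_Xg_1,
\end{equation}
and Proposition \ref{prop:hess} applies.
\end{proof}

\subsection{Example Systems}

\begin{example}[Quadrotor]\label{ex:quad}
Here $Q=SE(3)$, with center of mass $x$ and attitude $R$. The subbundle $U$ consists of the translations perpendicular to $Re_3$, and $\Delta$ consists of all translations \cite{WKK}. Proposition \ref{prop:hess} with $y=x$ shows that the system is thrust-vectored, with thrust axis $\R Re_3$. The same holds when the vehicle carries an arm with actuated joints, with $x$ the overall center of mass.
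\end{example}

\begin{example}[Slender Rocket]\label{ex:rocket}
Let $Q=\R^3\times\mathbb S^2$ and $g=M|dx|^2+J|ds|^2$. An arbitrary force acts at the point $z=x-rs$, where $r\neq0$, so $F=\spn\{dz^a\}$.
\end{example}

\begin{example}[Helicoid]\label{ex:helicoid}
Let $Q=\R^3\times\mathbb S^2$, with coordinates $(y,s)$, and for $M>J\lambda^2>0$ let
\[
g=M|dy|^2+J\,|ds-\lambda\,dy\times s|^2-J\lambda^2(s\cdot dy)^2 .
\]
Let $F$ be spanned by $s\cdot dy$ and the components of $ds-\lambda\,dy\times s$. These are an axial thrust and two lateral wrenches in which force and torque are parallel, as for a propeller. The metric has the form of Kirchhoff's kinetic energy for a body with helicoidal symmetry in an ideal fluid \cite[Chapter VI]{Lamb}, reduced at zero axial angular momentum.
\end{example}

\section{Geometric Flat Outputs}

\subsection{Existence of a Section}

\begin{theorem}\label{thm:exist}
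Consider a thrust-vectored system with (broken) symmetry and $u\geq2$.
\begin{enumerate}[i.]
\item If $u\geq3$, then $D$ is integrable. If $u=2$, then $D$ is integrable exactly when one scalar function vanishes, and this happens over the domain of any steering section.
\item A steering section passes through $q$ if and only if $D_q+V_qQ=T_qQ$ and $D$ is integrable near $q$.
\item Every steering section yields a geometric flat output.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take an orthonormal frame $X_i$ of $U$, and put $\chi^i=X_i^\flat$. Since $\nabla X_i$ has values in $\Delta$,
\[
d\chi^i=\varpi^i_j\wedge\chi^j-\beta^i\wedge\theta
\]
for one-forms $\varpi^i_j$ and $\beta^i=\ip{\nabla N}{X_i}$. Thus $d\chi^i$ vanishes on $D$, and $D$ is integrable exactly when $d\theta$ does too. Taking the exterior derivative again and restricting to $D$ gives
\[
(\beta^i\wedge d\theta)|_D=0,\qquad i=1,\dots,u.
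\]
The forms $\beta^i|_D$ are independent. A two-form divisible by three independent one-forms is zero, which settles $u\geq3$.

For $u=2$ we obtain $d\theta|_D=\ell\,\beta^1\wedge\beta^2|_D$ for a function $\ell$. Given a steering section, $H=\ker d\varphi$ is integrable and annihilated by $\theta$, so $d\theta|_H=0$. Also $\beta^1\wedge\beta^2|_H\neq0$ along the section, and hence along its translates by $G$. Therefore $\ell=0$.

(ii) Necessity follows from (i), because a section is transverse to $VQ$. Conversely, the subspaces $D_q\cap V_qQ$ and $D_q\cap\bigcap_i\ker\beta^i$ both have codimension $u$ in $D_q$, so they have a common complement $H_q$. Choose a $u$-dimensional submanifold of the leaf of $D$ through $q$ with tangent space $H_q$. Near $q$, it is the image of a steering section.

(iii) We verify the regularity condition of Fact \ref{fact}. By Proposition \ref{prop:hess}, $\chi^i=\alpha^i_a\,d\varphi^a$, and $E_i$ is $\alpha^i_a\ddot\varphi^a$ plus terms independent of $\ddot\varphi$. At a solution of $E=0$, replace $\ddot\varphi$ by $\ddot\varphi+fw$, where $f\in\R$ and $w$ is the value of $d\varphi(N)$ at that configuration. This gives another solution. For $Z\in\ker d\varphi$, the derivative $ZE_i$ changes by
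\[
f\,(Z\alpha^i_a)w^a=f\ip{\nabla_ZX_i}{N}=-f\beta^i(Z).
\]
Hence $\det(\partial E/\partial s)$ is a polynomial of degree exactly $u$ in $f$. It is therefore nonzero on an open dense set of solutions.
\end{proof}

Let $y:Q\to Y$ be the local projection to the leaf space of $D$, which has dimension $u+1$. A connected steering section lies in a single leaf $y_0$. The group acts locally and transitively on $Y$, and $y(q)=\varphi(q)\cdot y_0$. The flat output thus consists of a \emph{point} $y$, determined by the system alone, and \emph{angles} along the stabilizer of that point, which depend on the section.

\begin{remark}
The condition for $u=2$ can fail. On $\R^3\times\mathbb S^2$, put $\xi=dx+s\times ds$ and $g=|\xi|^2+|ds|^2$, and let $U^\flat=\{\alpha\cdot\xi:\alpha\perp s\}$. Each $\xi^a$ is dual to a Killing field, so $\nabla\xi^a=\frac12d\xi^a$. Since $d\xi$ is a nonzero multiple of $s$ times the area form of $\mathbb S^2$, we get $\nabla(\alpha\cdot\xi)=d\alpha_a\otimes\xi^a$. The system is thrust-vectored, but $D=\ker\xi$ is not integrable.
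\end{remark}

\subsection{The Virtual Particle}

In this subsection and the next, the system is thrust-vectored, $u\geq2$, and $D=\ker dy$ for a submersion $y$ onto $Y$ with connected fibers. By Theorem \ref{thm:exist}, this holds locally whenever there is a steering section. No symmetry is needed beyond this point unless stated.

The tensor $\gamma^{ab}=\ip{dy^a}{dy^b}$ is the inverse of the operational space inertia of $y$ \cite{Khatib}. It usually varies along the fibers of $y$, but it can do so in only one way.

\begin{proposition}[Virtual Inertia]\label{prop:virtual}
There are a function $c$ on $Q$ and a symmetric contravariant tensor $\gamma_0$ on $Y$ such that
\begin{equation}\label{eq:virtual}
\gamma(q)=\gamma_0(y(q))+c(q)\,n(q)\otimes n(q).
\end{equation}
No other symmetric tensor on $Y$ agrees with $\gamma(q)$ on $\ann n(q)$ for all $q$.
\end{proposition}

\begin{proof}
Fix a fiber, and let $d$ denote its exterior derivative. Along it, $n$ and $\gamma$ take values in fixed vector spaces. For $Z\in D$,
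\begin{equation}\label{eq:dgamma}
Z\gamma^{ab}=\Hess y^a\big(Z,(dy^b)^\sharp\big)+\Hess y^b\big(Z,(dy^a)^\sharp\big).
\end{equation}
By \eqref{eq:hess}, this vanishes on $\ann n\times\ann n$. Hence
\[
d\gamma^{ab}=n^aw^b+n^bw^a
\]
for one-forms $w^a$, which are uniquely determined and depend smoothly on $q$.

Apply $d$ and contract with $\alpha_a\alpha_b$, where $\alpha\in\ann n$. This gives
\[
(\alpha\cdot dn)\wedge(\alpha\cdot w)=0 .
\]
The linear map $\alpha\mapsto\alpha\cdot dn$ is injective by \eqref{eq:beta}, and each value of the linear map $\alpha\mapsto\alpha\cdot w$ is a multiple of the corresponding value of the first. The multiple is therefore independent of $\alpha$, and we call it $c$.

Now $w-c\,dn$ has values in $\R n$. So $\gamma_0=\gamma-c\,n\otimes n$ satisfies $d\gamma_0^{ab}=n^an^b e$ for a one-form $e$. Applying $d$ and contracting one index with $\alpha$ gives $(\alpha\cdot dn)\wedge e=0$ for every $\alpha\in\ann n$. Since $u\geq2$, this forces $e=0$. Thus $\gamma_0$ is constant on the fiber.

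Finally, the union of the hyperplanes $\ann n(q)$ over a fiber has nonempty interior, which proves uniqueness.
\end{proof}

In the basis $dy(X_1),\dots,dy(X_u),n$, the tensor $\gamma_0$ is $\operatorname{diag}(1,\dots,1,1-c)$. When $c\neq1$, we call $g_0=\gamma_0^{-1}$ the \emph{virtual inertia}. Let $g_D$ be the tensor that equals $g$ on $D$ and has kernel $\Delta$. Then
\begin{equation}\label{eq:decomp}
g=y^*g_0+g_1,\qquad g_1=g_D+\kappa\,\theta^2,\qquad \kappa=\frac{c}{c-1}.
\end{equation}
Juxtaposition of one-forms denotes the symmetric product, with $\theta^2=\theta\otimes\theta$.

\begin{remark}\label{rem:positive}
Suppose the thrust axes along a fiber meet every hyperplane of $T_yY$, as they do if the vehicle can reverse its thrust direction while $y$ stays fixed. Then every covector lies in some $\ann n$, where $\gamma_0$ agrees with $\gamma$. So $g_0$ is positive definite, and $c<1$ on that fiber.
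\end{remark}

\begin{proposition}\label{prop:structure}
For $X,X'\in\Gamma(U)$ and $Z\in D$, we have $[X,X']\in\Delta$ and
\begin{align}
\ip{[X,N]}{Z}&=\ip{\nabla_XN}{Z}=c\,\beta_X(Z),\label{eq:s1}\\
(\Lie_X\theta)(Z)&=d\theta(X,Z)=(c-1)\,\beta_X(Z),\label{eq:s2}\\
\Lie_Xg_D&=-2c\,\theta\,\beta_X.\label{eq:s3}
\end{align}
\end{proposition}

\begin{proof}
The vectors $\nabla_XX'$, $\nabla_{X'}X$, and $\nabla_NX$ lie in $\Delta$. This proves the first claim and the first equality in \eqref{eq:s1}.

Write $X^\flat=\alpha_a\,dy^a$ and $\theta=\theta_b\,dy^b$, and contract \eqref{eq:dgamma} with $\alpha_a\theta_b$. By \eqref{eq:virtual} and \eqref{eq:beta}, the left side is $c\,\beta_X(Z)$. By \eqref{eq:hess}, the right side is $\theta_b\Hess y^b(X,Z)=\ip{\nabla_XN}{Z}$. This proves \eqref{eq:s1}. Equation \eqref{eq:s2} follows from $\theta(X)=0$ and $d\theta(X,Z)=\ip{\nabla_XN}{Z}-\ip{\nabla_ZN}{X}$.

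We check \eqref{eq:s3} on the splitting $TQ=U\oplus\R N\oplus D$. Both sides vanish when one argument is in $U$, because $[X,X']\in\Delta$. Both vanish on $(N,N)$. Since $D$ lies in the kernel of $g-g_D$, the left side takes the value
\[
(\Lie_Xg)(Z,Z')=\ip{\nabla_ZX}{Z'}+\ip{Z}{\nabla_{Z'}X}=0
\]
on $Z,Z'\in D$, as does the right side. On $(N,Z)$, the left side is $-\ip{[X,N]}{Z}=-c\,\beta_X(Z)$, as required.
\end{proof}

In particular, \eqref{eq:s1} computes $c$ from the model without knowledge of $y$.

\subsection{Classification}

\begin{theorem}[Main Result]\label{thm:main}
Consider a thrust-vectored system with $u\geq2$ and $D$ integrable. Every point of an open dense subset of $Q$ has a neighborhood of exactly one of the following types.
\begin{enumerate}[I.]
\item \emph{Direct:} $c=0$ and $\Delta$ is integrable. In suitable coordinates $(y,z)$,
\[
g=g_0(y)(dy,dy)+g_1(y,z)(dz,dz),\qquad F=\spn\{g_0(n,dy),\,dz\},
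\]
and the derivative of $g_1$ with respect to $y$ vanishes in the directions perpendicular to $n$.

\item \emph{Huygens:} $c\neq0$ and $U$ is integrable. Let $z:Q\to Q_1$ be the projection to its leaf space. Where $c\neq1$, the tensor $g_1$ descends to a pseudo-Riemannian metric on $Q_1$, and
\[
(y,z):(Q,g)\longrightarrow(Y\times Q_1,\ g_0\oplus g_1)
\]
is an isometric immersion of codimension one, with $F=z^*T^*Q_1$. Both factors are Riemannian exactly when $c<0$.

\item \emph{Chiral:} $u=2$ and $c\neq0$. The distributions $U$, $U+[U,U]=\Delta$, and $\Delta+[\Delta,\Delta]$ have ranks $2$, $3$, and $5$. Parallel transport along $\Delta$ maps the fibers of $y$ to one another by local isometries.
\end{enumerate}
\end{theorem}

\begin{proof}
Define a two-form on $U$ by $\omega(X,X')=\theta([X,X'])$, so that $[X,X']\equiv\omega(X,X')N$ modulo $U$. Pair the Jacobi identity for three sections of $U$ with vectors in $D$. By \eqref{eq:s1},
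\[
c\,\big(\omega(X',X'')\,\beta_X+\omega(X'',X)\,\beta_{X'}+\omega(X,X')\,\beta_{X''}\big)=0 .
\]
Since $X\mapsto\beta_X$ is injective, $c\,\omega=0$ whenever $u\geq3$.

Now consider the interior of $\{c=0\}$, the interior of $\{c\neq0,\ \omega=0\}$, and the set $\{c\,\omega\neq0\}$. These are disjoint open sets with dense union. We treat them in turn.

\emph{Type I.} If $c=0$, Proposition \ref{prop:structure} shows that $\Delta$ is integrable. Let $z$ be a complete set of first integrals. In the coordinates $(y,z)$, equation \eqref{eq:decomp} is the stated metric, and $U$ consists of the displacements of $y$ perpendicular to $n$. Equation \eqref{eq:s3} becomes $\Lie_Xg_1=0$, which is the stated condition on $g_1$.

\emph{Type II.} If $\omega=0$, then $U$ is integrable. Assume $c\neq0,1$. The form $\Lie_X\theta$ vanishes on $U$, so by \eqref{eq:s2} it equals $(c-1)\beta_X$ plus a multiple of $\theta$. Since $\kappa(c-1)=c$, the terms in $\theta\beta_X$ cancel when we differentiate $g_1=g_D+\kappa\theta^2$ using \eqref{eq:s3}. Thus
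\[
\Lie_Xg_1=\mu_X\,\theta^2
\]
for a function $\mu_X$. Evaluating $\Lie_{[X,X']}g_1=[\Lie_X,\Lie_{X'}]g_1$ on $(Z,N)$ gives
\[
0=(c-1)\big(\mu_{X'}\,\beta_X(Z)-\mu_X\,\beta_{X'}(Z)\big).
\]
Taking $X,X'$ from a frame of $U$ shows that $\Lie_Xg_1=0$ for each member of the frame. The kernel of $g_1$ is exactly $U$, because $\kappa\neq0$. So $g_1$ descends to a nondegenerate metric on $Q_1$.

The map $(y,z)$ is an immersion because $D\cap U=0$, and it is isometric by \eqref{eq:decomp}. Its target has dimension $(u+1)+(\dim Q-u)=\dim Q+1$. Also $F=\ann U=z^*T^*Q_1$. Both factors are Riemannian when $c<1$ and $\kappa>0$, that is, when $c<0$.

\emph{Type III.} If $c\,\omega\neq0$, then $u=2$, and the ranks follow from \eqref{eq:s1}. For $Z\in D$, equations \eqref{eq:s2} and \eqref{eq:s3} give
\[
(\Lie_{X'}\Lie_Xg_D)(Z,Z)=-2c(c-1)\,\beta_X(Z)\,\beta_{X'}(Z).
\]
This is symmetric in $X$ and $X'$, so $\Lie_{[X,X']}g_D$ vanishes on $D\times D$. So does $\Lie_Xg_D$. The expression $\Lie_Wg_D$ is tensorial in $W\in\Gamma(\Delta)$, and $U+[U,U]=\Delta$. Hence $\Lie_Wg_D$ vanishes on $D\times D$ for every $W\in\Gamma(\Delta)$. Applying this to the lifts of vector fields on $Y$ proves the last claim.
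\end{proof}

\begin{remark}\label{rem:converse}
The normal forms of types I and II are also sufficient. Each has $g_1(X,\cdot)=0$ and $\Lie_Xg_1=0$, so $\ker dy\perp\Delta$ by Proposition \ref{prop:split}. The system is then thrust-vectored under the submersion condition of Proposition \ref{prop:hess}. By \eqref{eq:particle}, when $P=0$ the dynamics say exactly that $\nabla^0_{\dot y}\dot y$ is parallel to $n$. In type II, the particle $y$ receives no control force of its own. It feels only the reaction of the one constraint that joins it to the fully actuated mechanism $Q_1$.
\end{remark}

\noindent\textbf{Example \ref{ex:quad}} (Quadrotor, \emph{continued})\textbf{.} The translations form an integrable distribution, so $c=0$ by \eqref{eq:s1}. The system is of direct type, and the virtual particle is the total mass placed at the center of mass.

\medskip
\noindent\textbf{Example \ref{ex:rocket}} (Slender Rocket, \emph{continued})\textbf{.} With $y=x+\frac{J}{Mr}s$, expansion gives
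\[
g=\frac{M^2r^2}{Mr^2+J}\,|dy|^2+\frac{MJ}{Mr^2+J}\,|dz|^2 .
\]
The hypersurface is a level set of $|y-z|$, and the thrust axis is $\R s$. This is the Huygens type, and $y$ is the center of oscillation. The same formulas on $\R^{u+1}\times\mathbb S^u$ realize this type for every $u\geq2$. Taking $F=\spn\{s\cdot dx,ds\}$ instead realizes the direct type.

\subsection{The Chiral Type}

The first two normal forms contain arbitrary functions. Under translation symmetry, the third type has only finitely many parameters.

For $\epsilon=\pm1$, let $(a,b)=a_1b_1+a_2b_2+\epsilon a_3b_3$, and define the cross product by $(a\times b,p)=\det(a,b,p)$. Then
\begin{equation}\label{eq:triple}
a\times(b\times p)=\epsilon\big((a,p)\,b-(a,b)\,p\big).
\end{equation}
The quadric $(s,s)=\epsilon$ is the sphere when $\epsilon=1$, and each of its sheets is a hyperbolic plane when $\epsilon=-1$. Its Killing fields are $s\mapsto a\times s$.

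\begin{theorem}\label{thm:chiral}
Let $G=\R^3$ and $u=2$, and let $y$ be the flat output of a steering section. Near a point of chiral type, the shape space can be identified with an open subset of a quadric $(s,s)=\epsilon$ so that
\begin{equation}\label{eq:chiral}
\begin{gathered}
g=g_0(dy,dy)+J(\eta,\eta)-\epsilon J\vartheta^2,\qquad F=\spn\{\vartheta,\eta^1,\eta^2,\eta^3\},\\
\eta=ds-(A\,dy)\times s,\qquad \vartheta=(A\,dy,s).
\end{gathered}
\end{equation}
Here $J>0$, the matrix $A$ is constant and invertible, and $g_0$ is constant and nondegenerate. Conversely, wherever this $g$ is positive definite, such data define a system of chiral type with geometric flat output $y$.
\end{theorem}

\begin{proof}
The fibers of the flat output are the leaves of $D$, since both have dimension two. By uniqueness, $\gamma_0$ is translation invariant and hence constant. If it were degenerate, $\theta$ would be proportional to a constant covector spanning its kernel, giving $\omega=0$. So $c\neq1$, and \eqref{eq:decomp} holds.

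Work in the trivialization $(y,s)$ over a small disk of shapes. The fibers carry a common metric $g_S$. The lift of $v\in\R^3$ to $\Delta$ is $v+k_v$, where $k_v$ is a vector field on the disk. By Theorem \ref{thm:main}, $k_v$ is a Killing field. Regard $\theta$ as a covector on $\R^3$ depending on $s$. For $Z$ tangent to the disk,
\begin{equation}\label{eq:curv}
g_S([k_v,k_w],Z)=\kappa\,(\theta\wedge Z\theta)(v,w).
\end{equation}
Indeed, both $\ip{[W,W']}{Z}$ and $\kappa(\theta\wedge\iota_Zd\theta)(W,W')$ are tensorial in $W,W'\in\Gamma(\Delta)$. They vanish on $U\times U$, and by \eqref{eq:s1} and \eqref{eq:s2} they agree on $(X,N)$.

By \eqref{eq:s2}, the direction of $\theta$ is a local diffeomorphism of $s$. Thus the forms $\theta\wedge Z\theta$ are all the two-forms divisible by $\theta$. If $[k_v,k_w]=0$ for independent $v,w$, then $\theta(v)=\theta(w)=0$ on the whole disk, which is impossible. Every bivector in $\R^3$ is decomposable, so the brackets $[k_v,k_w]$ span a space of dimension three.

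The Killing algebra of a connected surface has dimension at most three, with equality only in constant curvature. Here it also equals its derived algebra, so the curvature is nonzero. We may therefore take $g_S=J(ds,ds)$ on a quadric and $k_v=Av\times s$. The matrix $A$ is invertible because the brackets span three dimensions. It follows that $g_D=J(\eta,\eta)$.

By \eqref{eq:triple}, $[k_v,k_w]=\epsilon(\vartheta(w)Av-\vartheta(v)Aw)$. Equation \eqref{eq:curv} becomes
\[
-\epsilon J\,\vartheta\wedge Z\vartheta=\kappa\,\theta\wedge Z\theta\quad\text{for all }Z.
\]
Hence $\vartheta=\rho\,\theta$ for a function $\rho$ with $\kappa=-\epsilon J\rho^2$. Substituting into \eqref{eq:decomp} and using $U=\Delta\cap\ker\theta$ gives \eqref{eq:chiral}.

For the converse, put $g_1=J(\eta,\eta)-\epsilon J\vartheta^2$, whose kernel is $U$. A section $X$ of $U$ varies the configuration by $A\,\delta y=a$ and $\delta s=a\times s$, where $(a,s)=0$. Evaluate $\eta$ and $\vartheta$ on the velocity of a curve, and write $p=A\dot y$. Their variations are
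\begin{align*}
\delta\eta&=a\times\dot s-p\times(a\times s)\equiv-\epsilon\vartheta\,a\pmod s,\\
\delta\vartheta&=-(a,\dot s)+\det(a,s,p)=-(a,\eta)+2\det(a,s,p).
\end{align*}
Since $(\eta,s)=0$, the terms in $(a,\eta)$ cancel, leaving
\begin{equation}\label{eq:lift}
\tfrac12(\Lie_Xg_1)(\dot q,\dot q)=-2\epsilon J\,(p,s)\det(a,s,p).
\end{equation}
This does not involve $\dot s$, so $\ker dy\perp\Delta$ by Proposition \ref{prop:split}. The thrust axis is spanned by $g_0^{-1}\vartheta$ and is a local diffeomorphism of $s$. The section $y=0$ is therefore steering, and Theorem \ref{thm:exist} shows that $y$ is a geometric flat output.

By the uniqueness in Proposition \ref{prop:virtual}, $g_0$ is the virtual inertia. We have $c\neq0$ because $g_1$ is nonzero on $\Delta=\ker\eta$. Finally, \eqref{eq:lift} shows that $g_1([X,X'],\cdot)=-(\Lie_Xg_1)(X',\cdot)\neq0$ for independent $X,X'$. So $\omega\neq0$, and the type is chiral.
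\end{proof}

\noindent\textbf{Example \ref{ex:helicoid}} (Helicoid, \emph{continued})\textbf{.} This is \eqref{eq:chiral} with $\epsilon=1$ and $A=\lambda I$, so $y$ is a globally defined geometric flat output. For a potential $P(y)$, equations \eqref{eq:particle} and \eqref{eq:lift} give
\[
M\ddot y+\operatorname{grad}_yP=f\,s+2J\lambda^3(s\cdot\dot y)\,\dot y\times s,
\]
where the scalar $f$ is free. Besides the thrust, the virtual particle feels a sideways force that does no work and changes sign with the handedness of the body.

\subsection{Mechanisms in Empty Space}

For a mechanism in empty space, the center of mass splits off from the kinetic energy. We model this by
\begin{equation}\label{eq:free}
Q=\R^{u+1}\times\Sigma,\qquad g=M|dx|^2+g_\Sigma,
\end{equation}
with $\Sigma$ connected and $F$ invariant under translations. A \emph{flat point} of such a thrust-vectored system is a map $y=x+h$, with $h:\Sigma\to\R^{u+1}$, whose fibers are orthogonal to $\Delta$.

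Here $\Hess y=\Hess h$, and $\ker dy$ projects onto $T\Sigma$. The second condition in \eqref{eq:hess} therefore says that $\Hess h$ has values in $\R n$. For $u\geq2$, the tensor $\gamma_0$ is constant by uniqueness, so \eqref{eq:virtual} becomes
\begin{equation}\label{eq:B}
dh\,dh^*=B+c\,n\otimes n,\qquad B=\gamma_0-I/M\ \text{ constant}.
\end{equation}

\begin{corollary}
For $u\geq2$, a thrust-vectored system \eqref{eq:free} with a flat point is nowhere of chiral type.
\end{corollary}

\begin{proof}
If $\gamma_0$ is degenerate, then $\omega=0$ as in the proof of Theorem \ref{thm:chiral}. Otherwise, \eqref{eq:hesslie} gives $\Lie_Xg_1=2\alpha\cdot\Hess h=0$. Hence $[X,X']\in\ker g_1$, and this kernel is $U$ wherever $c\neq0$.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $u=2$, and let $\Sigma$ in \eqref{eq:free} be a closed surface. Some choice of $F$ gives a thrust-vectored system with a flat point $x+h$, with $h$ nonconstant, if and only if $\Sigma$ is a sphere and $g_\Sigma$ has positive Gauss curvature. After a linear change of coordinates, any such $h$ is an isometric embedding of $\Sigma$ as a convex surface, and the thrust axis is its normal.
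\end{corollary}

\begin{proof}
Suppose a flat point exists. The thrust axis is a local diffeomorphism $\Sigma\to\R P^2$, so it is onto. Restricting \eqref{eq:B} to the hyperplanes $\ann n$ shows that $B\geq0$.

Suppose $Bw=0$ for a covector $w\neq0$. Then $c\,(w\cdot n)^2\geq0$, and $w\cdot n\neq0$ on a dense set, so $c\geq0$. For any covector $\alpha$, evaluating \eqref{eq:B} at a critical point of $\alpha\cdot h$ gives $B(\alpha,\alpha)\leq0$. Thus $B=0$, and $dh=n\otimes\rho$ for a one-form $\rho$. Taking the exterior derivative gives $(\alpha\cdot dn)\wedge\rho=0$ for all $\alpha\in\ann n$. So $\rho=0$, and $h$ is constant.

For nonconstant $h$, we may therefore choose coordinates with $B=I$. The left side of \eqref{eq:B} has rank at most two, so it is the orthogonal projection onto $n^\perp$. Hence $h$ is an isometric immersion with normal $n$. Its Gauss curvature never vanishes, because the normal line is a local diffeomorphism. The curvature is positive at a point farthest from the origin, and hence everywhere. By Hadamard's theorem, a closed connected surface immersed in $\R^3$ with positive curvature is an embedded convex sphere.

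Conversely, every smooth metric of positive curvature on the sphere has a smooth isometric embedding $h$ in $\R^3$ \cite{Nirenberg}. The Hessian of $h$ takes values in the normal line, and the Gauss map is a diffeomorphism. Put $y=x+h$, and let $U^\flat$ consist of the forms $\alpha\cdot dy$ with $\alpha$ annihilating the normal. Proposition \ref{prop:hess} then applies with $F=\ann U$.
\end{proof}

\begin{remark}
Proposition \ref{prop:virtual} fails for $u=1$. Let $\Sigma$ be the unit circle. Choose $h:\Sigma\to\R^2$ so that $h'$ traces a convex curve of positive curvature that is not an ellipse, translated to have mean zero. Taking the thrust axis along $h''$ makes $x+h$ a flat point. For $\alpha\in\ann h''$, we have $\gamma(\alpha,\alpha)=|\alpha|^2/M+(\alpha\cdot h')^2$. If this came from a fixed tensor $\gamma_0$, the squared support function of the convex curve would be a quadratic form, and the curve would be an ellipse.
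\end{remark}

\section{Discussion}

For thrust-vectored systems, the local search for a steering section reduces to a short procedure. One computes $\Delta$, checks transversality, and for $u=2$ checks that one function vanishes. The point $y$ is then found by integrating an involutive distribution, which requires only ordinary differential equations. The type can be read from $c$ and $\omega$ before any integration.

The results also bear on design. By Remark \ref{rem:converse}, one may join a particle to any fully actuated mechanism by a single constraint, as long as the mechanism can steer the reaction force. Corollary \ref{cor:convex} shows that the sphere in Huygens' construction can be replaced by any closed surface of positive curvature in $\R^3$, and by no other closed shape space.

Several cases are not covered. We give no normal form for the Huygens type where $c=1$, although Remark \ref{rem:positive} rules this out for vehicles that can reverse their thrust direction. The chiral type is listed explicitly only for $G=\R^3$, and we do not claim that an actual solid has the added-mass coefficients of Example \ref{ex:helicoid}. Systems with $\rank\Delta>u+1$, and outputs from which the shape is recovered only through higher derivatives, lie outside the analysis.

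\section{Conclusion}

For a thrust-vectored system with at least two unactuated degrees of freedom, a steering section forces the existence of a virtual particle. Locally on an open dense set, and where its inertia is nondegenerate, that particle is pushed directly, is attached to a fully actuated mechanism by one constraint, or has a chiral coupling that requires exactly two unactuated degrees of freedom. For flat points of mechanisms in empty space the chiral case is absent, which leaves the two constructions behind the center of mass and the center of oscillation.

\end{document}
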